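\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Corollary}[Th]{Corollary}

\title{An Optimal $T^{-3/5}$ Rate for Projection-Free\\ Constrained Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eliminating the least-squares block of a constrained separable model leaves a nonconvex problem over the product of a compact convex set $\cC_A\subset\R^{p_A}$ and a free block $\R^{p_B}$. Zangrando, Venturini, Rinaldi and Tudisco solve it with a conditional-gradient method that reaches Frank-Wolfe gap $\eps$ in $O(\eps^{-2})$ hypergradient evaluations and linear minimizations. We show that if the reduced objective also has a Lipschitz third derivative, then $O(\eps^{-5/3}+\sqrt{p_A}\,\eps^{-3/2})$ calls to the same two oracles suffice. The set $\cC_A$ is arbitrary, the bound is independent of $p_B$, and its leading term is independent of both dimensions. This improves the rate from $T^{-1/2}$ to $T^{-3/5}$, which is optimal among rates that are uniform in $p_B$. Without constraints, the result removes the logarithm from the best previous bound. We also prove that some dependence on $p_A$ is necessary: if $p_A$ may grow polynomially in $1/\eps$, deterministic methods need $\Omega(\eps^{-7/4})$ evaluations, even for quartic polynomials over a known set.
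\end{abstract}

\section{Introduction}\label{sec:intro}

Dictionary learning, blind deconvolution, and neural networks with a linear output layer all contain a block of parameters that can be fitted by linear least squares. Variable projection, or VarPro \cite{GP73}, solves for that block exactly and optimizes over the other parameters. Each evaluation of the resulting objective costs a least-squares solve, so the number of evaluations is a natural measure of work.

Zangrando, Venturini, Rinaldi and Tudisco \cite{ZVRT} recently extended this approach to constrained models. Their reduced problem is
\begin{equation}\label{eq:problem}
\min_{\theta=(\theta_A,\theta_B)\in\cC} f(\theta),\qquad \cC=\cC_A\times\R^{p_B},
\end{equation}
where $\cC_A\subset\R^{p_A}$ is compact and convex, has diameter $\Delta_A$, and is accessed through a linear minimization oracle (LMO). Put $\bar\Delta=\sqrt{\Delta_A^2+1}$ and $\Delta_f=f(\theta^{(0)})-\inf_\cC f$. If $\nabla f$ is $L$-Lipschitz, their main result \cite[Theorem 5.1 and Lemma 5.2]{ZVRT} states that $T$ iterations of their method, CR-VarPro, with the short stepsize produce a point whose Frank-Wolfe gap is at most
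\begin{equation}\label{eq:source}
\max\Bigl\{\sqrt{2L\bar\Delta^2\Delta_f/T},\ 2\Delta_f/T\Bigr\}.
\end{equation}

Under that hypothesis alone the exponent $1/2$ cannot be improved, because of the free block \cite{CDHS20}. Reduced objectives, however, are as smooth as the data that define them, and are often analytic. Can a method with the same two oracles profit from this? Without constraints, a Lipschitz third derivative gives the complexity $O(\eps^{-5/3}\log(1/\eps))$ \cite{CDHS17}. That method exploits negative curvature by trying long steps in \emph{both} directions along a line, so that the cubic term cancels. Near the boundary of $\cC_A$ one of these steps may be infeasible, and an LMO does not tell us how much room there is.

We create this room with a barrier for a known convex body $K\subseteq\cC_A$, which changes during the run. The LMO is called only when the sum of the objective and the weighted barrier is nearly stationary. Its answer either certifies a small gap or yields a new body whose barrier is smaller at the current point. One potential therefore pays for both minimizing $f$ and learning $\cC_A$.

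\subsection{Contributions}
\begin{itemize}
\item We prove that if the third derivative of $f$ is $L_3$-Lipschitz and $\eps\le L\bar\Delta^2$, then a point with gap at most $\eps$ can be found deterministically with
\begin{equation}\label{eq:headline}
O\left(\Gamma\min\left\{\frac{L\bar\Delta^2}{\eps^2},\ \
\frac{L^{1/2}L_3^{1/6}\bar\Delta^{5/3}}{\eps^{5/3}}
+\frac{\sqrt{p_AL}\,\bar\Delta}{\eps^{3/2}}\right\}\right)
\end{equation}
evaluations and LMO calls in total. Here $\Gamma=\Delta_f+O(\eps\log(1/\eps))$ is defined in \eqref{eq:Gamma}. For every compact convex $\cC_A$, the rate $T^{-1/2}$ in \eqref{eq:source} thus becomes $T^{-3/5}$.

\item The bound \eqref{eq:headline} counts oracle calls only. A variant that uses only elementary linear algebra has the same leading term, with $p_A$ in place of $\sqrt{p_A}$. If a $\nu$-self-concordant barrier for $\cC_A$ is known, $p_A$ can be replaced by $\nu$. For a Euclidean ball no dimension remains.

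\item The leading term matches the lower bound of Zhou \cite{Zhou} in $\eps$, $\Delta_f$, $L$ and $L_3$. For $p_A=0$ this closes the logarithmic gap left in \cite{Zhou,Zhang}.

\item We show that the dependence on $p_A$ cannot be deleted, or even made polylogarithmic. For $p_A\ge\eps^{-6}$, deterministic methods need $\Omega(\eps^{-7/4})$ evaluations, even when all derivatives of order two and higher are bounded by one.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier results and the ideas we borrow. Section~\ref{sec:setting} fixes the problem and the oracles, and Section~\ref{sec:alg} describes the method. The upper bound is proved in Section~\ref{sec:main}, and its sharpness is the subject of Section~\ref{sec:lower}.

\section{Related Work}\label{sec:related}

The bound \eqref{eq:source} extends the nonconvex Frank-Wolfe rate of Lacoste-Julien \cite{LJ} to product sets. Frank-Wolfe methods for bilevel problems with inexact hypergradients are studied in \cite{PRSV}. We keep the exact oracles and the stationarity measure of \cite{ZVRT}, and we change the algorithm.

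\paragraph{Acceleration under higher-order smoothness}
For unconstrained problems, Carmon, Duchi, Hinder and Sidford \cite{CDHS17} obtained the exponents $7/4$ and $5/3$ under Lipschitz second and third derivatives, respectively, each with a logarithmic factor. Li and Lin \cite{LL} removed the first logarithm. The second persists in \cite{XJC}, and lower bounds of order $\eps^{-5/3}$ were proved in \cite{Zhou,Zhang}. Finite-difference Hessians give the exponent $3/2$ at the price of a power of the \emph{total} dimension \cite{DG,ABSZ}, which here includes $p_B$. Our local solver takes from \cite{CDHS17} the idea of testing convexity only on the pairs of points needed by the analysis, and the use of nearly cubic restrictions to lines. We combine these with accumulative regularization \cite{AZ,LOZ}, analyzed against a single computed point instead of exact minimizers.

\paragraph{Barriers and inner approximations}
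Barrier methods for nonconvex objectives attain $O(\eps^{-2})$ first-order or $O(\eps^{-3/2})$ second-order iterations \cite{DS}, and roughly $\eps^{-7/4}$ Hessian-vector products for bound and conic constraints \cite{OW,HL}. They need an explicit barrier. Growing an inner body and measuring progress by its universal barrier is an idea of Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY}, who use it for decomposable convex minimization. Our ellipsoidal variant is the classical shallow cut \cite{GLS} applied to a polar body, and our initialization follows Betke and Henk \cite{BH}. We know of no earlier method that attains the exponent $5/3$ over a general convex set uniformly in $p_B$.

\paragraph{Lower bounds with constraints}
Hamaguchi, Marumo and Takeda \cite{HMT} prove that, in unbounded dimension, $\Omega(\eps^{-2})$ gradients are needed to make the normal-cone residual small, even for quadratics. That criterion is more demanding than the Frank-Wolfe gap, so their bound does not transfer to our setting. Our lower bound uses the resisting-oracle method of \cite{CDHS20} and quadratic delay blocks adapted from \cite{Zhou}. Its new ingredient is a quartic chain on a bounded part of the orthant.

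\section{Problem setting}\label{sec:setting}

\subsection{Notation}
Unlabelled norms are Euclidean norms or the induced operator norms. The closed ball of radius $s$ about the origin is $\B_s$. A convex body is a compact convex set with nonempty interior. We write $P^\circ=\{y:\ip{y}{x}\le1\ \forall x\in P\}$ for the polar of $P$. Constants in $O(\cdot)$ are absolute whenever the problem parameters are displayed. We have not tried to make them small.

\subsection{The reduced problem and its oracles}
The reduced objective of \cite{ZVRT}, denoted there by $\widehat f_U$, is
\begin{equation}\label{eq:reduced}
f(\theta)=\tfrac12\|M_U(\theta)M_L(\theta)^+y_L(\theta)-y_U(\theta)\|^2+\tfrac\mu2R(\theta),
\end{equation}
where $M_L(\theta)$ has full column rank. An \emph{evaluation} returns $f(\theta)$ and the hypergradient $\nabla f(\theta)$. An \emph{LMO call} returns a minimizer of a given linear function over $\cC_A$. The Frank-Wolfe gap is
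\[
g(\theta)=\max_{v\in\cC_A}\ip{\nabla_{\theta_A}f(\theta)}{\theta_A-v}+\|\nabla_{\theta_B}f(\theta)\|.
\]
With one LMO call, the block oracle BLMO of \cite{ZVRT} returns a minimizer $\bar\theta$ of $\ip{\nabla f(\theta)}{\cdot}$ over $\cC_A\times(\theta_B+\B_1)$. The direction $d=\bar\theta-\theta$ satisfies
\begin{equation}\label{eq:blmo}
g(\theta)=-\ip{\nabla f(\theta)}{d},\qquad \|d\|\le\bar\Delta.
\end{equation}

For $q\in\{1,2,3\}$ we consider the following hypothesis.
\begin{itemize}
\item[(A$_q$)] The function $f$ is $C^q$ near $\cC$, $f^*:=\inf_\cC f$ is finite, and $\nabla f$ is $L$-Lipschitz on $\cC$. The restriction of $f$ to each segment in $\cC$, traversed at unit speed, has an $L_q$-Lipschitz $q$th derivative.
\end{itemize}
The setting of \cite{ZVRT} is (A$_1$) with $L_1=L$. Our main interest is $q=3$, but one proof covers all three cases.

\subsection{Barriers}
For a convex $C^3$ function $b$ on the interior of a convex body $K\subset\R^n$, put $\|h\|_x^2=\ip{\nabla^2b(x)h}{h}$. The function $b$ is a \emph{$\nu$-self-concordant barrier}, $\nu\ge1$, if it tends to $+\infty$ at the boundary, $|\nabla^3b(x)[h,h,h]|\le2\|h\|_x^3$, and $\ip{\nabla b(x)}{h}^2\le\nu\|h\|_x^2$. We use three standard facts \cite[Sections 4.1--4.2]{Nes}. For $x,x'\in\inte K$ and $v\in K$,
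\begin{gather}
\|h\|_x\le\tfrac12\ \Longrightarrow\ x+h\in\inte K\ \text{ and }\
\tfrac12\|\cdot\|_x\le\|\cdot\|_{x+h}\le2\|\cdot\|_x,\label{eq:dikin}\\
\ip{\nabla b(x')-\nabla b(x)}{x'-x}\ge\frac{\|x'-x\|_x^2}{1+\|x'-x\|_x}\ge\|x'-x\|_x-1,\label{eq:mono}\\
\ip{\nabla b(x)}{v-x}\le\nu.\label{eq:nu}
\end{gather}
Every convex body has the \emph{universal barrier} of Nesterov and Nemirovskii \cite{NN},
\[
b_K(x)=\log\vol\bigl((K-x)^\circ\bigr),
\]
which is an $n$-self-concordant barrier \cite{LY}.

\section{The algorithm}\label{sec:alg}

The method has three parts: an outer loop, a local solver, and a rule that supplies the barriers. A rule comes with two numbers $\nu\ge1$ and $\gamma\in(0,1]$. Given $\eps,L,L_q,\bar\Delta$, set
\begin{equation}\label{eq:params}
m=\frac\nu\gamma,\quad
Q=m+\Bigl(\frac{L_q\bar\Delta^{q+1}}{\eps}\Bigr)^{1/q},\quad
\rho=\frac{\bar\Delta}{10^5Q},\quad
\delta=\frac{\eps\rho}{200\bar\Delta},\quad
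\tau=\frac{\eps}{22\nu}.
\end{equation}
Here $\rho$ is a step radius, $\delta$ is the decrease sought in each iteration, and $\tau$ is the weight of the barrier. Since $\theta^{(0)}_A$ may lie on the boundary, we first move it toward a point $c\in\cC_A$ supplied by the rule:
\begin{equation}\label{eq:start}
\theta^{(1)}=\bigl((1-\eta)\theta_A^{(0)}+\eta c,\ \theta_B^{(0)}\bigr),\qquad
\eta=\frac{\eps}{\eps+\bar\Delta\|\nabla f(\theta^{(0)})\|+L\bar\Delta^2}.
\end{equation}

\begin{algorithm}[ht]
\caption{Inner-Barrier Variable Projection}\label{alg:outer}
\begin{algorithmic}
\STATE Obtain $c$ and $b_1$ from the rule, and $\theta^{(1)}$ from \eqref{eq:start}
\FOR{$t=1,2,\dots$}
\STATE Set $\Psi(\theta)=f(\theta)+\tau b_t(\theta_A)$ and $H=\rho^{-2}I+(8\tau/\delta)\diag\bigl(\nabla^2b_t(\theta_A^{(t)}),0\bigr)$
\STATE Set $\phi(z)=\bigl[\Psi(\theta^{(t)}+H^{-1/2}z)-\Psi(\theta^{(t)})\bigr]/\delta$
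\STATE Set $z=\mathrm{LOCAL}\bigl(\phi,\,1+L\bar\Delta^2/(Q\eps)\bigr)$ and $\theta^{(t+1)}=\theta^{(t)}+H^{-1/2}z$
\IF{$\phi(z)\le-1$}
\STATE Set $b_{t+1}=b_t$
\ELSE
\STATE Set $\bar\theta=\mathrm{BLMO}(\theta^{(t+1)},\nabla f(\theta^{(t+1)}))$; if $g(\theta^{(t+1)})\le\eps$, \textbf{return} $\theta^{(t+1)}$
\STATE Set $b_{t+1}=\mathrm{UPDATE}(b_t,\theta_A^{(t+1)},\bar\theta_A)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:outer} is the outer loop. It rescales the problem around the current point and passes it to Algorithm~\ref{alg:local}, which looks for either a unit decrease or a gradient of constant size. To \emph{probe} a pair $a\ne a'$ means to evaluate $\phi$ at the four points $a\pm e$ and $a'\pm e$, where $e=(a'-a)/\|a'-a\|$. Probing a pair of equal points does nothing.

\begin{algorithm}[ht]
\caption{$\mathrm{LOCAL}(\phi,\kappa)$}\label{alg:local}
\begin{algorithmic}
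\STATE \emph{Throughout, as soon as an evaluated point has $\phi\le-1$, return that point.}
\STATE Round $\kappa$ up to the form $128\cdot4^J$ with $J\ge0$ an integer; set $\ell=3\kappa$ and $\sigma_j=128\cdot4^j$
\STATE If $\|\nabla\phi(0)\|>\kappa$, \textbf{return} $-\nabla\phi(0)/\|\nabla\phi(0)\|$
\STATE Set $z_0=0$, and write $G_j(z)=\phi(z)+\sum_{i=0}^j\frac{\sigma_i}2\|z-z_i\|^2$
\FOR{$j=0,\dots,J-1$}
\STATE Set $s=\sqrt{\sigma_j/(2\ell)}$, $\beta=(1-s)/(1+s)$, $N_j=\lceil3/s\rceil$, and $x_{-1}=x_0=z_j$
\FOR{$k=0,\dots,N_j-1$}
\STATE Set $h=x_k-x_{k-1}$; evaluate $\phi$ at $x_k-h/2$ and $x_k-3h/2$
\STATE Set $y_k=x_k+\beta h$; probe $(y_k,x_k)$
\STATE Set $x_{k+1}=y_k-\nabla G_j(y_k)/\ell$; evaluate $\phi$ at $x_{k+1}$
\ENDFOR
\STATE Set $z_{j+1}=x_{N_j}$
\ENDFOR
\STATE Set $u=z_J-\nabla G_J(z_J)/\ell$; evaluate $\phi$ at $u$
\STATE Probe $(y_k,u)$ for every $y_k$ of every stage $j$
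\RETURN $u$
\end{algorithmic}
\end{algorithm}

We now describe three rules. The first two know $\cC_A$ only through the LMO, and they share the following initialization. Start with an empty list. In each of $p_A$ rounds, choose $a\ne0$ orthogonal to all listed vectors, and compute a maximizer $v^+$ and a minimizer $v^-$ of $\ip{a}{\cdot}$ over $\cC_A$. Append $v^+-v^-$ to the list if $\ip{a}{v^+-v^-}>0$, and append $a$ otherwise.

The appended vector is never orthogonal to $a$, so the final list is a basis of $\R^{p_A}$. Vectors of the second kind are orthogonal to $\cC_A-\cC_A$. Hence those of the first kind, say $w_i=v_i^+-v_i^-$ for $i=1,\dots,n$, form a basis of the span of $\cC_A-\cC_A$. Passing to orthonormal coordinates on the affine hull, we regard $\cC_A$ as a convex body in $\R^n$, with $n\le p_A$. Put
\begin{equation}\label{eq:init}
W=[w_1,\dots,w_n],\qquad c=\frac1{2n}\sum_{i=1}^n(v_i^++v_i^-),\qquad
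K_1=\theta_A^{(1)}+\frac{\eta}{2n}W\B_1,
\end{equation}
and $b_1=b_{K_1}$. For the first two rules, $\mathrm{UPDATE}(b_K,x,v)=b_{K^+}$ with $K^+$ as follows.
\begin{itemize}
\item \textbf{Hull rule} ($\nu=p_A$, $\gamma=1/100$). Take $K^+=\conv(K\cup\{v\})$.

\item \textbf{Ellipsoid rule} ($\nu=p_A$, $\gamma=1/(24p_A)$). Here $K$ is an ellipsoid, and therefore so is $(K-x)^\circ=c_0+S\B_1$. Let $e$ be the unit vector in the direction $S^\top(v-x)$. Take $K^+=x+(P^+)^\circ$, where
\[
P^+=\Bigl\{c_0+Sz:\ \|z\|^2+\tfrac1{3n}\bigl(\ip{e}{z}+1\bigr)\bigl(\ip{e}{z}-\tfrac1{2n}\bigr)\le1\Bigr\}.
\]

\item \textbf{Fixed rule} ($\gamma=1$). If a $\nu$-self-concordant barrier for $\cC_A$ and its minimizer $c$ are given, use that barrier throughout. We will see that UPDATE is never called.
\end{itemize}
If $\cC_A$ is a single point, we drop that block and use the fixed rule with $b=0$ and $\nu=1$.

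The hull rule requires volumes and moments of known convex bodies. These cost no oracle calls but may be expensive to compute. The ellipsoid rule is explicit, because for $K=c'+S'\B_1$ one has
\[
b_K(x)=\log\frac{\vol\B_1}{|\det S'|}-\frac{n+1}2\log\bigl(1-\|S'^{-1}(x-c')\|^2\bigr).
\]

\section{Theoretical analysis}\label{sec:main}

The analysis rests on one property of the local solver and two properties of the rule. Call a $C^1$ function $\phi$ on $\B_2$ \emph{almost cubic} if its restriction to each chord of $\B_2$, traversed at unit speed, is the sum of a polynomial of degree at most three and a function with $1$-Lipschitz derivative.
\begin{itemize}
\item[(P1)] Let $\phi$ be almost cubic, with $\phi(0)=0$ and $\kappa$-Lipschitz gradient, $\kappa\ge1$. Then $\mathrm{LOCAL}(\phi,\kappa)$ makes $O(\sqrt\kappa)$ evaluations, all in $\B_2$. Its output $z\in\B_2$ satisfies either $\phi(z)\le-1$, or both $\phi(z)\le0$ and $\|\nabla\phi(z)\|\le100$.

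\item[(P2)] Each $b_t$ is a self-concordant barrier for a convex body in $\cC_A$. These barriers have a common lower bound $b_*$ such that $b_1(\theta_A^{(1)})-b_*\le2\nu\log(2\nu/\eta)$.

\item[(P3)] If $x$ lies in the domain of the current barrier $b$, $v\in\cC_A$, and
\begin{equation}\label{eq:cut}
\ip{\nabla b(x)}{v-x}+\sqrt\gamma\,\|v-x\|_x>11\nu,
\end{equation}
then $b^+=\mathrm{UPDATE}(b,x,v)$ satisfies $b^+(x)\le b(x)-\gamma$.
\end{itemize}
These properties are verified in Lemmas~\ref{lem:local} and~\ref{lem:rules}, after the proof of the theorem. Define
\begin{equation}\label{eq:Gamma}
\Gamma=\Delta_f+\eps\bigl(1+\log(2\nu/\eta)\bigr).
\end{equation}
Thus $\Gamma\ge\eps$, and $\Gamma\to\Delta_f$ as $\eps\to0$.

\begin{Th}\label{th:main}
Let $\cC_A$ be any nonempty compact convex set, let $f$ satisfy {\rm(A$_q$)} for some $q\in\{1,2,3\}$, and let $\eps>0$. With any of the three rules, Algorithm~\ref{alg:outer} evaluates $f$ only at feasible points and returns $\theta\in\cC$ with $g(\theta)\le\eps$. The total number of evaluations and LMO calls is
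\begin{equation}\label{eq:main}
O\left(\frac\Gamma\eps\left[\sqrt{\frac{L\bar\Delta^2Q}{\eps}}+Q\right]\right),
\qquad Q=m+\Bigl(\frac{L_q\bar\Delta^{q+1}}\eps\Bigr)^{1/q}.
\end{equation}
Here $m=100p_A$ for the hull rule, $m=24p_A^2$ for the ellipsoid rule, and $m=\nu$ for the fixed rule. In particular, if $q=3$ and $Q\le L\bar\Delta^2/\eps$, which holds for all small $\eps$, the total is
\begin{equation}\label{eq:main3}
O\left(\Gamma\left[\frac{L^{1/2}L_3^{1/6}\bar\Delta^{5/3}}{\eps^{5/3}}+\frac{\sqrt{mL}\,\bar\Delta}{\eps^{3/2}}\right]\right).
\end{equation}
\end{Th}

\begin{proof}
By \eqref{eq:params}, $\delta=\eps/(2\cdot10^7Q)$ and
\begin{equation}\label{eq:small}
\frac{\delta}{\gamma\tau}\le\frac{22}{2\cdot10^7}\le\frac1{320000},\qquad
\frac{L_q\rho^{q+1}}\delta\le\frac{200}{10^{5q}}\le\frac14,\qquad
\frac{L\rho^2}\delta\le\frac{L\bar\Delta^2}{Q\eps}.
\end{equation}
Fix an iteration $t$ and write $b=b_t$ and $x=\theta_A^{(t)}$. We first check that (P1) applies. If $h=H^{-1/2}z$, then
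\[
\|h\|\le\rho\|z\|,\qquad \|h_A\|_x^2\le\frac\delta{8\tau}\|z\|^2.
\]
For $z\in\B_2$ this gives $\|h_A\|_x\le1/2$, so $\theta^{(t)}+h$ is feasible by \eqref{eq:dikin}. By \eqref{eq:dikin} again, the barrier part of $\phi$ has Hessian norm at most $(\tau/\delta)\cdot4\cdot\delta/(8\tau)=1/2$ on $\B_2$. With \eqref{eq:small}, it follows that $\nabla\phi$ is Lipschitz with constant $\kappa=1+L\bar\Delta^2/(Q\eps)$.

Next, restrict the $f$ part of $\phi$ to a chord and subtract its Taylor polynomial of degree $q$ at the midpoint. The chord has half-length at most $2$, so the derivative of the remainder is Lipschitz with constant
\[
\frac{2^{q-1}}{(q-1)!}\cdot\frac{L_q\rho^{q+1}}\delta\le\frac12.
\]
Adding the barrier part to this remainder shows that $\phi$ is almost cubic.

Consider the potential
\[
V_t=f(\theta^{(t)})-f^*+\tau\bigl(b_t(\theta_A^{(t)})-b_*\bigr)\ge0.
\]
The descent lemma and \eqref{eq:start} give $f(\theta^{(1)})\le f(\theta^{(0)})+\eps$, so $V_1\le\Gamma$ by (P2). The output $z$ of the local solver falls into one of two cases.

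\textbf{Case 1.} $\phi(z)\le-1$.

The barrier is unchanged, and $V_{t+1}\le V_t-\delta$.

\textbf{Case 2.} $\phi(z)>-1$.

Write $\theta^+=\theta^{(t+1)}$, $x^+=\theta^+_A$ and $d=\bar\theta-\theta^+$. By (P1), $\Psi(\theta^+)\le\Psi(\theta^{(t)})$ and $\|H^{-1/2}\nabla\Psi(\theta^+)\|\le100\delta$. Using \eqref{eq:blmo}, \eqref{eq:dikin} and \eqref{eq:small} in turn, we get
\begin{align*}
|\ip{\nabla\Psi(\theta^+)}{d}|
&\le100\delta\Bigl(\frac{\bar\Delta}\rho+\sqrt{\frac{8\tau}\delta}\,\|d_A\|_x\Bigr)\\
&\le\frac\eps2+200\sqrt{8\tau\delta}\,\|d_A\|_{x^+}
\le\frac\eps2+\tau\sqrt\gamma\,\|d_A\|_{x^+}.
\end{align*}
Consequently,
\[
g(\theta^+)=-\ip{\nabla\Psi(\theta^+)}{d}+\tau\ip{\nabla b(x^+)}{d_A}
\le\frac\eps2+\tau\Bigl(\ip{\nabla b(x^+)}{d_A}+\sqrt\gamma\,\|d_A\|_{x^+}\Bigr).
\]
If the algorithm does not stop, the last parenthesis exceeds $\eps/(2\tau)=11\nu$. Thus UPDATE is called only when \eqref{eq:cut} holds, and (P3) gives $V_{t+1}\le V_t-\gamma\tau\le V_t-\delta$.

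Combining the two cases, there are at most $1+\Gamma/\delta=O(Q\Gamma/\eps)$ iterations. Each makes $O(\sqrt\kappa)$ evaluations and at most one LMO call. The initialization makes one evaluation and, for the first two rules, $2p_A\le2Q$ LMO calls. This proves \eqref{eq:main}. If $Q\le L\bar\Delta^2/\eps$, the first term of \eqref{eq:main} dominates the second, and \eqref{eq:main3} follows.
\end{proof}

For $q=1$ and $q=2$ the theorem gives the exponents $2$ and $7/4$, the first of which is that of \cite{ZVRT}. It remains to establish the three properties.

\begin{Lemma}\label{lem:local}
Algorithm~\ref{alg:local} satisfies {\rm(P1)}.
\end{Lemma}

\begin{proof}
Rounding changes $\kappa$ by a bounded factor. Each inner step accounts for a bounded number of evaluations, including its final probe. The total is therefore $O(1+\sum_{j<J}\sqrt{\kappa/\sigma_j})=O(\sqrt\kappa)$.

If $\|\nabla\phi(0)\|>\kappa$, the returned unit vector has $\phi\le-\kappa/2\le-1$. So assume $\|\nabla\phi(0)\|\le\kappa$. We follow the run for as long as all evaluated values exceed $-1$. Since $\sum_{i\le J}\sigma_i\le4\kappa/3$, every $\nabla G_j$ is $\ell$-Lipschitz on $\B_2$.

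\textbf{Step 1: what a probe certifies.} Let $a\ne a'$ be a probed pair in $\B_1$ with $\phi(a),\phi(a')\le25$. Write $\phi(a+te)=P(t)+r(t)$, where $\deg P\le3$ and $r'$ is $1$-Lipschitz. Unit second differences of $r$ are at most $1$ in absolute value. Hence, at $t=0$ and at $t=\|a'-a\|$,
\[
P''(t)=P(t+1)+P(t-1)-2P(t)\ge-2-50-1=-53.
\]
Because $P''$ is affine, this bound holds between the two values of $t$ as well. Therefore $\phi(a')\ge\phi(a)+\ip{\nabla\phi(a)}{a'-a}-27\|a'-a\|^2$. As $\sigma_j\ge128$, we obtain
\begin{equation}\label{eq:sc}
G_j(a')\ge G_j(a)+\ip{\nabla G_j(a)}{a'-a}+\frac{\sigma_j}4\|a'-a\|^2.
\end{equation}
This is also true when $a=a'$.

\textbf{Step 2: the iterates stay near the origin.} We show by induction over the run that
\begin{equation}\label{eq:inv}
G_j(x_k)+\frac\ell2\|x_k-x_{k-1}\|^2\le G_j(z_j)\le0.
\end{equation}
This holds at the start of each stage, because $G_0(z_0)=0$ and $G_{j+1}(z_{j+1})=G_j(z_{j+1})$. Since $G_j\ge\phi+64\|\cdot\|^2$ and $\phi(x_k)>-1$, it implies $\phi(x_k)\le0$ and $\|x_k\|\le1/8$. The same bounds then hold for the centers $z_i$.

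Assume \eqref{eq:inv} up to the current $x_k$. Then $\|h\|\le1/4$ and $\|y_k\|\le3/8$. For any $y\in\B_{3/8}$,
\begin{equation}\label{eq:gradbound}
\|\nabla G_j(y)\|\le\tfrac{11}8\kappa+\tfrac43\kappa\cdot\tfrac12\le\ell.
\end{equation}
Thus all points evaluated in this inner step lie in $\B_2$.

We claim that $\phi(y_k)\le25$. After absorbing an affine function into the polynomial, we can write $\psi(t):=\phi(x_k+th)=P(t)+r(t)$ with $\deg P\le3$ and $|r(t)|\le t^2/32$. Lagrange interpolation at the nodes $0,-\frac12,-1,-\frac32$ expresses $P(\beta)$ as a combination of four values of $P$. For $\beta\in[0,1]$ the weights have signs $+,-,+,-$. Their absolute values are largest at $\beta=1$, where they equal $10,20,15,4$. Since $\psi(0),\psi(-1)\le0$ and $\psi(-\frac12),\psi(-\frac32)>-1$,
\[
\phi(y_k)=\psi(\beta)\le20+4+\frac{1+5+15+9}{32}\le25.
\]

Now let $w\in\B_1$ satisfy $\phi(w)\le0$, and suppose that $(y_k,w)$ has been probed. Combining \eqref{eq:sc} with $G_j(x_{k+1})\le G_j(y_k)-\|\nabla G_j(y_k)\|^2/(2\ell)$ yields
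\begin{equation}\label{eq:three}
G_j(x_{k+1})\le G_j(w)+\frac\ell2\bigl(\|y_k-w\|^2-\|x_{k+1}-w\|^2\bigr)-\frac{\sigma_j}4\|y_k-w\|^2.
\end{equation}
Taking $w=x_k$ and using $\|y_k-x_k\|\le\|x_k-x_{k-1}\|$ proves \eqref{eq:inv} for $k+1$.

The last point $u$ lies in $\B_2$ by \eqref{eq:gradbound}, and
\begin{equation}\label{eq:last}
G_J(u)\le G_J(z_J)-\frac{\|\nabla G_J(z_J)\|^2}{2\ell}\le0.
\end{equation}
Unless $u$ is returned at once, we have $-1<\phi(u)\le0$ and $\|u\|\le1/8$, so the final probes also lie in $\B_2$. It remains to bound $\nabla\phi(u)$ when none of them stops the run.

\textbf{Step 3: each stage contracts toward $u$.} Fix $j<J$. Inequality \eqref{eq:three} now holds for both $w=x_k$ and $w=u$. Put $v_k=x_{k-1}+(x_k-x_{k-1})/s$ and $\bar w=(1-s)x_k+su$. Then $v_0=z_j$ and $(1+s)y_k=x_k+sv_k$, which gives
\[
x_{k+1}-\bar w=s(v_{k+1}-u),\qquad
y_k-\bar w=s\bigl[s(y_k-u)+(1-s)(v_k-u)\bigr].
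\]
Average the two instances of \eqref{eq:three} with weights $1-s$ and $s$. The difference of squares in \eqref{eq:three} is affine in $w$, so its average is its value at $\bar w$. Using $\ell s^2=\sigma_j/2$ and the convexity of $\|\cdot\|^2$, the terms in $\|y_k-u\|^2$ cancel and we get
\[
G_j(x_{k+1})-G_j(u)+\frac{\sigma_j}4\|v_{k+1}-u\|^2
\le(1-s)\Bigl[G_j(x_k)-G_j(u)+\frac{\sigma_j}4\|v_k-u\|^2\Bigr].
\]

\textbf{Step 4: the gradient at $u$.} For $0\le j\le J$ define
\[
D_j=G_j(z_j)-G_j(u)+\frac{\sigma_j}2\|z_j-u\|^2.
\]
By \eqref{eq:inv} and \eqref{eq:last}, $G_j(z_j)\ge G_J(z_J)\ge G_J(u)\ge G_j(u)$. Hence $D_j\ge\frac{\sigma_j}2\|z_j-u\|^2$. The definition of $G_j$ gives $D_0=-\phi(u)<1$ and $D_{j+1}=G_j(z_{j+1})-G_j(u)$. By Step 3,
\[
D_{j+1}\le(1-s)^{N_j}D_j\le e^{-3}D_j\le D_j/16.
\]
It follows that $\sigma_j\|z_j-u\|\le\sqrt{2\sigma_jD_j}\le16\cdot2^{-j}$. Also, \eqref{eq:last} gives $\|\nabla G_J(z_J)\|^2\le2\ell D_J\le768<28^2$, and the Lipschitz bound gives $\|\nabla G_J(u)\|\le2\|\nabla G_J(z_J)\|$. We conclude that
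\[
\|\nabla\phi(u)\|\le\|\nabla G_J(u)\|+\sum_{j=0}^J\sigma_j\|u-z_j\|\le56+32\le100.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:rules}
The hull, ellipsoid and fixed rules satisfy {\rm(P3)}. They satisfy {\rm(P2)} provided that {\rm UPDATE} is called only when \eqref{eq:cut} holds.
\end{Lemma}

\begin{proof}
Throughout, $d=v-x$.

\textbf{Fixed rule.} Apply \eqref{eq:mono} with $x'=x+d/2$, and \eqref{eq:nu} at $x'$. This gives $\ip{\nabla b(x)}{d}+\|d\|_x\le2\nu+2\le4\nu$. So \eqref{eq:cut} never holds, and (P3) is vacuous. By \eqref{eq:nu}, the derivative of $s\mapsto b(c+s(\theta_A^{(0)}-c))$ is at most $\nu/(1-s)$. Integrating over $[0,1-\eta]$ gives $b(\theta_A^{(1)})-b(c)\le\nu\log(1/\eta)$, which proves (P2) with $b_*=b(c)$.

\textbf{Initialization of the other rules.} For $z\in\B_1$, the point $c+Wz/(2n)$ is an average of points on the segments $[v_i^-,v_i^+]$, so it belongs to $\cC_A$. Hence $K_1\subseteq\cC_A$. Let $a_i$ be the linear functional that produced $w_i$, written in the new coordinates and scaled so that $\ip{a_i}{w_i}=1$. Put $A=[a_1,\dots,a_n]$. Since $\ip{a_i}{w_j}=0$ for $j<i$, we have $\det(A^\top W)=1$. Moreover $|\ip{a_i}{x'-x}|\le1$ for $x,x'\in\cC_A$. Every convex body $K\subseteq\cC_A$ and every $x\in\inte K$ therefore satisfy $K-x\subseteq\sqrt n\,A^{-\top}\B_1$. Taking polars,
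\[
b_K(x)\ge b_*:=\log\frac{\vol\B_1}{n^{n/2}|\det W|}.
\]
By \eqref{eq:init}, $b_1(\theta_A^{(1)})-b_*=n\log(2n^{3/2}/\eta)\le2\nu\log(2\nu/\eta)$. This proves (P2) once we know that the updates stay inside $\cC_A$. That is clear for the hull rule and is checked below for the ellipsoid rule.

\textbf{Derivatives of the universal barrier.} Let $P=(K-x)^\circ$ and $h(y)=\max_{x'\in K}\ip{y}{x'}-\ip{y}{x}$. Then
\begin{equation}\label{eq:layer}
e^{-h(y)}=\int_0^\infty e^{-s}\,\mathbf 1[y\in sP]\,ds,\qquad
\int_{\R^n}e^{-h(y)}\,dy=n!\,e^{b_K(x)}.
\end{equation}
Let $Y$ have the log-concave density proportional to $e^{-h}$. Differentiating in $x$ gives $\nabla b_K(x)=\E Y$ and $\nabla^2b_K(x)=\operatorname{Cov}Y$. Differentiating the identity $\int e^{-sh}=s^{-n}\int e^{-h}$ at $s=1$ gives $\E h(Y)=n$.

\textbf{Hull rule.} The variable $X=\ip{Y}{d}$ has a log-concave density, mean $\ip{\nabla b_K(x)}{d}$, and standard deviation $\|d\|_x>0$. A real log-concave variable exceeds its mean with probability at least $1/e$, and its density is at most the reciprocal of its standard deviation \cite[Lemmas 5.4 and 5.5]{LV}. Since $\sqrt\gamma=1/10$ and $\nu\ge n$, condition \eqref{eq:cut} implies $\Pr(X\ge11n)\ge1/e-1/10$. Markov's inequality gives $\Pr(h(Y)\ge10n)\le1/10$. Thus $X-h(Y)\ge1$ with probability at least $1/e-1/5>1/6$. The support function of $K^+-x$ is $\max\{h(y),\ip{y}{d}\}$, so \eqref{eq:layer} yields
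\[
e^{b_{K^+}(x)-b_K(x)}=\E\,e^{-\max\{X-h(Y),0\}}\le1-\frac{1-1/e}6<\frac9{10}<e^{-\gamma}.
\]

\textbf{Ellipsoid rule.} By \eqref{eq:layer}, $Y$ is distributed as a uniform point of $P=c_0+S\B_1$ multiplied by an independent Gamma variable of shape $n+1$. The uniform point has covariance $SS^\top/(n+2)$, so
\[
\nabla b_K(x)=(n+1)c_0,\qquad \nabla^2b_K(x)=(n+1)(c_0c_0^\top+SS^\top).
\]
Put $\alpha=\ip{c_0}{d}$ and $\omega=\|S^\top d\|>0$. As $\gamma(n+1)\le1/9$, condition \eqref{eq:cut} implies
\[
(n+1)\alpha+\tfrac13(|\alpha|+\omega)>11n.
\]
If $\omega<2n(1-\alpha)$, then $\alpha<1$ and the left side is at most $(n+1)\alpha+\frac13|\alpha|+\frac{2n}3(1-\alpha)$. This expression increases with $\alpha$, so it is at most $n+\frac43$, a contradiction. Hence $(1-\alpha)/\omega\le1/(2n)$.

It follows that every $y=c_0+Sz\in P$ with $\ip{y}{d}\le1$ has $-1\le\ip{e}{z}\le1/(2n)$, and so belongs to $P^+$. In other words, $P^+$ contains the polar of $\conv(K\cup\{v\})-x$. Therefore $K^+$ is an ellipsoid with $x\in\inte K^+$ and $K^+\subseteq\conv(K\cup\{v\})\subseteq\cC_A$. Finally, put $s=1/(3n)$ and complete the square in the definition of $P^+$. This gives
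\begin{align*}
b_{K^+}(x)-b_K(x)=\log\frac{\vol P^+}{\vol P}
&\le\frac n2\log\Bigl(1+\frac s{2n}+\frac{s^2}4\Bigr)-\frac12\log(1+s)\\
&\le-\frac s4+\frac{(n+2)s^2}8\le-\frac1{24n}\le-\gamma.\qedhere
\end{align*}
\end{proof}

The next consequence covers moderate accuracies as well, and is never worse than \eqref{eq:source} apart from an absolute constant and the replacement of $\Delta_f$ by $\Gamma$.

\begin{Corollary}\label{cor:best}
Assume {\rm(A$_3$)}, $p_A\ge1$ and $\eps\le L\bar\Delta^2$. Run Algorithm~\ref{alg:outer} with the hull rule if $Q\le L\bar\Delta^2/\eps$, and run CR-VarPro otherwise. Then gap at most $\eps$ is reached within \eqref{eq:headline} oracle calls.
\end{Corollary}

\begin{proof}
Put $\Lambda=L\bar\Delta^2/\eps\ge1$. The cost is $O(\Gamma\sqrt{\Lambda Q}/\eps)$ in the first case by \eqref{eq:main}, and $O(\Gamma\Lambda/\eps)$ in the second by \eqref{eq:source}. In each case this is the smaller of the two expressions.
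\end{proof}

For variable-projection models, the third-order hypothesis follows from smoothness of the data and compactness.

\begin{Corollary}\label{cor:varpro}
In \eqref{eq:reduced}, let $M_L,M_U,y_L,y_U,R$ be $C^4$ near $\cC$, and let $M_L$ have full column rank on $\cC$. Suppose that $p_B=0$, or that $\mu>0$ and $R$ is coercive on $\cC$. Then there are finite $L,L_3$ such that, for all small $\eps$, Algorithm~\ref{alg:outer} reaches gap at most $\eps$ within \eqref{eq:main3} oracle calls.
\end{Corollary}

\begin{proof}
Since $M_L^+=(M_L^\top M_L)^{-1}M_L^\top$, the function $f$ is $C^4$ near $\cC$. The set $\{\theta\in\cC:f(\theta)\le f(\theta^{(0)})+1\}$ is compact. Let $L,L_3$ bound the second and fourth derivatives at the feasible points within distance $\bar\Delta$ of this set. For small $\eps$ we have $\Gamma\le\Delta_f+1$. Then $V_t\le\Gamma$ places $\theta^{(t)}$ in the sublevel set, and iteration $t$ involves only points within $2\rho\le\bar\Delta$ of $\theta^{(t)}$. The proof of Theorem~\ref{th:main} therefore applies by induction on $t$.
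\end{proof}

The corollary covers the dictionary-learning and blind-deconvolution models of \cite{ZVRT}. In the latter, $\cC_A$ is the unit Frobenius ball, and $-\log(1-\|x\|^2)$ is a barrier with $\nu=1$. It also covers their autoencoder, in which $p_A\le64$ and the encoder weights are free, once a lower-level ridge term and weight decay are added.

\section{Lower bounds}\label{sec:lower}

Every smooth function has the form \eqref{eq:reduced}: take $y_L=y_U=0$, $\mu=2$ and $R=f$. Lower bounds for general objectives therefore apply to this class.

\subsection{The leading term is optimal}
Zhou \cite[Theorem 5.2]{Zhou} proves the following. Fix positive $\Delta_f,L,L_2,L_3$ and let $\eps$ be small enough. For each deterministic first-order method there is a smooth function $F$ on some Euclidean space, with initial suboptimality at most $\Delta_f$ and these Lipschitz constants, on which the method needs
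\[
\Omega\bigl(\Delta_fL^{1/2}L_3^{1/6}\eps^{-5/3}\bigr)
\]
evaluations to reach $\|\nabla F\|\le\eps$. Take $f(\theta)=F(\theta_B)$. Then $g=\|\nabla F\|$, and the LMO gives no information about $F$. Also $\|\nabla f(\theta^{(0)})\|^2\le2L\Delta_f$, so $\Gamma\le\Delta_f+o(1)$ uniformly over these instances.

Thus, for every fixed $\cC_A$, the bound \eqref{eq:main3} is optimal as $\eps\to0$ among bounds independent of $p_B$, up to a factor depending only on $\bar\Delta$. By \cite[Theorem 2.1]{Zhang}, the order $\eps^{-5/3}$ remains necessary for randomized methods and for any fixed number of Lipschitz derivatives.

\subsection{The constrained dimension cannot be ignored}

\begin{Th}\label{th:lower}
There are absolute constants $c_1,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $p_A\ge\eps^{-6}$, $p_B\ge\eps^{-2}$, and
\[
\cC_A=\{x\in\R^{p_A}:x\ge0,\ \|x\|\le3\}.
\]
Consider a deterministic algorithm that knows $\cC_A$, makes at most $c_1\eps^{-7/4}$ evaluations, and outputs $\theta\in\cC$. Then there is a polynomial $f$ of degree four for which $g(\theta)>\eps$, although $f(0)-f^*\le1$, $\|\nabla f(0)\|\le1$, and $\|\nabla^jf\|\le1$ on $\cC$ for every $j\ge2$.
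\end{Th}

Let $k\ge10$ be an integer, and put $r=k^{-2}$, $J=\lfloor10^{-4}r^{-3}\rfloor$ and $\lambda_i=1+i/J$. With the conventions $u_0=r$ and $u_{J+1}=0$, define
\[
\Phi(u)=\frac14\|u\|^4+\sum_{i=1}^J\Bigl(\frac13u_i^3-\frac{\lambda_i}2u_i^2-2ru_{i-1}u_i\Bigr),\qquad u\in\R^J.
\]
The products $u_{i-1}u_i$ pass a signal along the chain. The quartic term makes old coordinates shrink as new ones grow, so that a chain of length $r^{-3}$ fits in a bounded set.

\begin{Lemma}\label{lem:chain}
Let $U=\{u\in\R^J:u\ge0,\ \|u\|\le3\}$. If $u\in U$ and $u_J<r$, then $\max_{v\in U}\ip{\nabla\Phi(u)}{u-v}\ge r^2$.
\end{Lemma}

\begin{proof}
Suppose the maximum is less than $r^2$. Put $\xi_i=\lambda_i-\|u\|^2$, which increases with $i$. Then
\[
\partial_i\Phi(u)=u_i(u_i-\xi_i)-2r(u_{i-1}+u_{i+1}).
\]
If some $\xi_i$ is nonnegative, then $\|u\|\le2$, and $u+e\in U$ for every unit vector $e\ge0$. In that case the negative part of $\nabla\Phi(u)$ has norm less than $r^2$.

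If $\xi_i\ge0$, $u_i<r$ and $u_{i-1}\ge r$, then $\partial_i\Phi(u)\le-r^2$, which is impossible. Backward induction from $u_J<r$ shows that $u_i<r$ and $u_{i-1}<r$ whenever $\xi_i\ge0$. Since $u_0=r$, we must have $\xi_1<0$, and so $\|u\|>1$.

Let $I_1=\{i:\xi_i\ge2r\}$ and $I_2=\{i:u_i-\xi_i\ge10r\}$, and let $I_3$ contain the remaining indices. On $I_1$ we have $\partial_i\Phi(u)\le-ru_i$, so $\|u_{I_1}\|\le r$. On $I_3$ we have $-10r<\xi_i<2r$ and $u_i<12r$. Hence $|I_3|\le12rJ+1$ and
\[
\|u_{I_1}\|^2+\|u_{I_3}\|^2\le1728r^3J+145r^2<\tfrac15.
\]
It follows that $\|u_{I_2}\|^2\ge\frac45\|u\|^2$. Let $v\in U$ be obtained from $u$ by setting the coordinates in $I_2$ to zero. Then
\[
\ip{\nabla\Phi(u)}{u-v}\ge10r\|u_{I_2}\|^2-2r(2\|u\|^2+3r)\ge4r-6r^2>r^2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We construct $f$ with the stated bounds replaced by an absolute constant $C_0$. The construction needs only that $p_A$ and $p_B$ exceed absolute multiples of $\eps^{-21/4}$ and $\eps^{-7/4}$. Applying it with accuracy $C_0\eps$ and dividing $f$ by $C_0$ then proves the theorem. The integer $k$, of order $\eps^{-1/4}$, is specified in Step 3.

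\textbf{Step 1: delaying each link.} Let $Z$ be $rI$ plus the Laplacian of the path on $3k$ vertices, so that $rI\preceq Z\preceq5I$. Let $a_-$ and $a_+$ be the indicator vectors of the first and last $k$ vertices, scaled to unit norm. Define $\omega\in(0,1/k]$ by $2\cosh\omega-2=r$. Solving the three-term recurrence gives, for $i\le j$,
\[
(Z^{-1})_{ij}=\frac{\cosh((i-\frac12)\omega)\cosh((3k-j+\frac12)\omega)}{\sinh\omega\,\sinh(3k\omega)}
\ge\frac{k}{\sinh1\,\sinh3}\ge\frac k{12}.
\]
Thus $\ip{a_-}{Z^{-1}a_+}\ge k^2/12$. Choose $\chi>0$ with $\chi^2\ip{a_-}{Z^{-1}a_+}=2r$, so that $\chi\le5r$. For $z=(z_2,\dots,z_J)$ with $z_i\in\R^{3k}$, put
\[
(Su)_i=\chi Z^{-1}(u_{i-1}a_-+u_ia_+),\qquad
F(u,z)=\Phi(u)+\frac12\sum_{i=2}^J\bigl\|Z^{1/2}\bigl(z_i-(Su)_i\bigr)\bigr\|^2.
\]
Then $\|S\|\le8$, $F\ge\Phi$, $F(0)=0$, and
\begin{equation}\label{eq:reduce}
\nabla_uF=\nabla\Phi-S^\top\nabla_zF.
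\end{equation}
For $\|u\|\le6$, the function $\Phi$, its gradient, and all derivatives of $F$ of order at least two are bounded by an absolute constant.

Arrange the coordinates in consecutive groups, starting with $\{u_1\}$. For $i=2,\dots,J$, append the first $k$ coordinates of $z_i$ as one group, the middle $k$ coordinates one at a time, the last $k$ coordinates as one group, and then $\{u_i\}$. There are $N=J+(J-1)(k+2)=\Theta(k^7)$ groups. By the choice of $\chi$, the products $u_{i-1}u_i$ with $i\ge2$ cancel in $F$. Apart from $\|u\|^4/4$, whose gradient has the same support as $u$, each remaining term involves one group or is bilinear in two consecutive groups. The only linear term is $-2r^2u_1$. Hence, if $(u,z)$ is supported on the first $t-1$ groups, then $\nabla F(u,z)$ is supported on the first $t$.

\textbf{Step 2: hiding the coordinates.} We take $f(\theta)=F(A^\top\theta_A,V^\top\theta_B)$ and choose the columns of $A$ and $V$ as the algorithm runs. Suppose it makes fewer than $N$ evaluations. Treat its output as a further query, repeated until there are $N$ queries. On receiving query $t$, choose the columns for group $t$ orthogonal to the corresponding blocks of queries $1,\dots,t$. Then query $t$ is mapped to a point supported on the first $t-1$ groups. By Step 1, its answer depends only on columns that have already been chosen, so all answers agree with the final $f$.

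The columns of $V$ can be taken orthonormal if $p_B\ge3kJ+N$. For a column of $A$, let $\Pi$ be the orthogonal projector onto the span of the $A$ blocks of the queries so far. Since $\sum_j\|\Pi e_j\|^2\le N$, some coordinate vector $e_j$ not used before has $\|\Pi e_j\|^2\le N/(p_A-J)$. Choose the column $e_j-\Pi e_j$. If $E$ is the matrix of the selected coordinate vectors, then
\[
\|A-E\|^2\le\frac{JN}{p_A-J}\le\eps^2
\]
for the stated $p_A$, because $JN=O(\eps^{-13/4})$. In particular $\|A^\top\theta_A\|\le6$ on $\cC_A$. The required bounds on $f$ follow from Step 1.

\textbf{Step 3: the output is not stationary.} Suppose the output $\theta$ has $g(\theta)\le\eps$. Put $\tilde u=A^\top\theta_A$ and $u=E^\top\theta_A\in U$. Then $\tilde u_J=0$ and $\|u-\tilde u\|\le3\eps$. Moreover $\|\nabla_zF\|=\|\nabla_{\theta_B}f(\theta)\|\le\eps$. By \eqref{eq:reduce},
\[
\|\nabla_{\theta_A}f(\theta)-E\nabla\Phi(u)\|\le C_1\eps
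\]
with $C_1$ an absolute constant. Every $v\in U$ has $Ev\in\cC_A$, and so
\[
\ip{\nabla\Phi(u)}{u-v}=\ip{E\nabla\Phi(u)}{\theta_A-Ev}\le(1+6C_1)\eps.
\]
Let $k$ be the largest integer with $r^2=k^{-4}>(1+6C_1)\eps$. For small $\eps$ we have $k\ge10$ and $u_J\le3\eps<r$, which contradicts Lemma~\ref{lem:chain}. Since $N=\Theta(\eps^{-7/4})$, the proof is complete.
\end{proof}

\section{Conclusions}

For reduced objectives with a Lipschitz third derivative, hypergradients and linear minimizations suffice to drive the Frank-Wolfe gap to zero at the rate $T^{-3/5}$, over any compact convex constrained block. No faster rate holds uniformly in the size of the free block. For deterministic methods, this rate cannot also be uniform in the size of the constrained block.

The exact dependence on $p_A$ remains open. With the other parameters fixed, \eqref{eq:headline} is $O(\eps^{-5/3})$ for $p_A\le\eps^{-1/3}$, whereas Theorem~\ref{th:lower} rules out this order for $p_A\ge\eps^{-6}$. Our results concern worst-case oracle complexity. The method needs bounds on $L$, $L_3$ and $\bar\Delta$, its constants are large, and we have not tested it numerically.

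\end{document}
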